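# Locally Private Learning with Interaction Requires One-Sided Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-independent PAC learning under local differential privacy (LDP) with unrestricted interaction. Daniely and Feldman showed that, without interaction, a class closed under negation is learnable only if it can be embedded with a large margin. Interactive protocols escape this condition, and we identify the geometric condition that replaces it. The *one-sided margin complexity* $\mathsf{OM}(C)$ measures how well the mean of a reference distribution can be separated from all positive points, or from all negative points, of each function in $C$. For every finite class of at least three functions, learning with error $\alpha$ and privacy $\epsilon\le1$ requires $\Omega(\mathsf{OM}(C)^2/(\alpha\epsilon)^2)$ users, and $O(\mathsf{OM}(C)^2\log|C|/(\alpha\epsilon)^2)$ users suffice.

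The characterization has two structural consequences. First, the sample complexities of a class and its dual differ by at most a logarithmic factor, and this factor is essentially optimal. Second, up to logarithmic factors there is only one obstruction to learning: a submatrix whose positive entries and negative entries each contain an expander. Up to polynomial factors, the same statements hold for statistical queries and for learning with few bits of communication per example.

## 1 Overview

In the local model of differential privacy [KLNRS11], each of $n$ users holds one sample from an unknown distribution. A server sees these samples only through differentially private randomizers that the users run themselves. The server may choose each randomizer after seeing the earlier messages. We ask how many users it needs.

Our learning problem is PAC learning of a class $C$ of $\{\pm1\}$-valued functions on a finite domain $X$. The samples are pairs $(x,f(x))$, where $f\in C$ and the distribution of $x$ are both unknown. Without privacy, the sample complexity is governed by the VC dimension. One would like an equally concrete property of $C$ that governs it under local privacy.

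For restricted interaction, Daniely and Feldman [DF19] found such a property. Suppose that $C$ is closed under negation and that all label-dependent queries are fixed in advance. Then the sample complexity is polynomially related to the margin complexity $\mathsf{MC}(C)$. With full interaction this fails badly: halfspaces and decision lists are learnable although their margin complexity is exponential. The next natural candidate, the dimension of a separating embedding, was recently ruled out by Patel [Pat26]. The general characterizations that are known [Fel17, CR25] are values of games over queries and input distributions. They leave open what a learnable class, or an unlearnable one, looks like.

### 1.1 Our results

We show that interactive learning also requires linear separation, but of a weaker kind. Let $\mathcal B^d$ be the Euclidean unit ball in $\mathbb R^d$. An *embedding* is a map $\Psi\colon X\to\mathcal B^d$, for any $d$.

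**Definition 1.1.** Let $\nu$ be a distribution on $X$ and $\Psi$ an embedding. A vector $w\in\mathcal B^d$ is a *one-sided separator* for $f$ with margin $\gamma$ if
$$f\text{ is constant on }\{x:\langle w,\Psi(x)\rangle>0\}\qquad\text{and}\qquad \mathbb E_{x\sim\nu}\langle w,\Psi(x)\rangle\ge\gamma .$$
The *one-sided margin complexity* $\mathsf{OM}(C)$ is the least $M$ such that, for every $\nu$, there is an embedding in which every $f\in C$ has a one-sided separator with margin $1/M$.

An ordinary margin separates the positive points from the negative points. A one-sided margin only separates one of these two sets from the mean of $\nu$.

Let $n(C,\alpha,\epsilon)$ be the least number of users with which an interactive $\epsilon$-LDP algorithm PAC learns $C$ with error $\alpha$. Our main result determines this number up to a factor of $O(\log|C|)$.

**Theorem 1.2.** For every class $C$ with $|C|\ge3$, every $\alpha\in(0,1/4]$ and every $\epsilon\in(0,1]$,
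$$\Omega\!\left(\frac{\mathsf{OM}(C)^2}{\alpha^2\epsilon^2}\right)\le n(C,\alpha,\epsilon)\le O\!\left(\frac{\mathsf{OM}(C)^2\log|C|}{\alpha^2\epsilon^2}\right).$$

The lower bound allows the server to query a user repeatedly. In the algorithm, each user is queried once and sends one bit.

The *dual class* $C^*$ has domain $C$ and consists of the functions $f\mapsto f(x)$, for $x\in X$. The learning problem treats functions and points very differently, since there is one target function but an arbitrary distribution over points. Nevertheless, the two can be exchanged.

**Theorem 1.3.** For every class, $\mathsf{OM}(C^*)\le2\sqrt2\,\mathsf{OM}(C)$. Consequently, in the setting of Theorem 1.2,
$$n(C^*,\alpha,\epsilon)=O\big(n(C,\alpha,\epsilon)\log|X|\big).$$

The logarithmic factor in Theorem 1.2 is necessary, and the one in Theorem 1.3 cannot be reduced to $(\log|X|)^{1-\Omega(1)}$ (Proposition 5.4).

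Our third result describes the hard classes by a substructure that they must contain. View $C$ as a sign matrix with rows $f$ and columns $x$. Write $J$ for an all-ones matrix and $\|\cdot\|$ for the spectral norm.

**Definition 1.4.** The *two-color expansion* $\mathsf{Ex}(C)$ is the supremum of all $K$ with the following property. On some nonempty submatrix of $C$ there are nonnegative matrices $W_{+1},W_{-1}$ such that, for both signs $b$, the matrix $W_b$ is supported on the entries equal to $b$ and $\|W_b-J\|\le\|J\|/K$.

In other words, each color contains a weighted expander, and the two expanders have the same vertices.

**Theorem 1.5.** For every class,
$$\tfrac12\,\mathsf{Ex}(C)\le\mathsf{OM}(C)\le23\,\mathsf{Ex}(C)\sqrt{(1+\ln|C|)(1+\ln|X|)}.$$

Thus $n(C,\alpha,\epsilon)$ equals $\mathsf{Ex}(C)^2/(\alpha\epsilon)^2$ up to logarithmic factors in $|C|$ and $|X|$. Pairs of monochromatic expanders play the role for local privacy that shattered sets play without privacy.

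**Techniques:** If $f$ has no one-sided separator, then its positive points and its negative points each support a distribution whose mean embedding is close to that of $\nu$. Mixing these two distributions gives a realizable input that resembles $\nu$ with random labels. A minimax argument produces one prior over such inputs that is hard for all queries at once. An information bound then handles any amount of interaction.

For the upper bound, we first write $1/\mathsf{OM}(C)$, up to a constant, as a program that is symmetric in rows and columns. We then apply Definition 1.1 to the *dual* class, taking the server's current weights on $C$ as the reference distribution. This assigns to each point $x$ a predicted label and a vector. When the prediction is wrong, the vector penalizes the average function and does not penalize the target. The penalty is linear in the vector, so one private bit gives an unbiased estimate of it. This is enough to run multiplicative weights, and no boosting is needed.

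**Corollaries:** A class over $\{0,1\}^d$ is learnable with $\mathrm{poly}(d)$ users, for constant $\alpha$ and $\epsilon$, if and only if its one-sided margin complexity is $\mathrm{poly}(d)$. For halfspaces, $O(d^4/(\alpha\epsilon)^2)$ users suffice. For decision lists, $O(d^3\log d/(\alpha\epsilon)^2)$ suffice. The characterization and the duality also hold, with polynomial losses, for statistical query (SQ) learning and for learning with bounded communication (Section 6).

### 1.2 Related work

Kasiviswanathan et al. [KLNRS11] proved that LDP learning is polynomially equivalent to learning in the SQ model of Kearns [Kea98]. The SQ dimension of Blum et al. [BFJKMR94] characterizes weak learning under a known distribution. Sherstov [She08] related it to discrepancy under product distributions. Margin complexity corresponds to discrepancy under arbitrary distributions [LS09]. Both forms of discrepancy are symmetric in rows and columns, but neither captures interactive distribution-independent learning [Fel17, DF19]. Patel [Pat26] separated distribution-independent SQ learning from dimension complexity, and Barzilai [Bar26] extended this separation to gradient-based learning.

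The two closest results are the following.

- Feldman [Fel17] characterized the SQ complexity of general search problems, including PAC learning, up to polynomial factors and a logarithmic dependence on the domain. Our lower bound follows his use of a reference distribution and a minimax argument over queries. Passing through SQ simulations loses polynomial factors in the number of users.
- Chen and Rakhlin [CR25] bound the risk of interactive LDP problems from both sides by decision-estimation coefficients, under regularity conditions. The two sides are evaluated at scales that differ by a logarithmic factor. Our algorithm shares with theirs the idea of combining exponential weights with an optimization in each round.

For realizable classification, we replace these games by a single matrix parameter that does not depend on $\alpha$, $\epsilon$ or $n$, and we obtain the exact dependence on $\alpha$ and $\epsilon$. To our knowledge, Theorems 1.3 and 1.5 are new even up to polynomial factors.

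Edmonds, Nikolov and Ullman [ENU20] and Edmonds, Nikolov and Pitassi [ENP22] use factorization norms to obtain characterizations with a $\log|C|$ gap for *non-interactive* query release, agnostic learning and realizable refutation. We borrow from them the use of surrogate losses of small factorization norm. Lemma 3.2 is a version of the information inequalities in [DJW13, ENU20]. Dagan and Feldman [DaF20] showed that a large margin does not suffice for fully non-interactive learning.

Making each label class resemble a fixed distribution is a familiar way to prove particular hardness results (e.g. [DLS14, DKS17]). Our results show that a spectral form of this method is complete. Dual classes also appear in Vadhan's work [Vad17], which relates learning a class to *refuting* its dual.

## 2 Preliminaries

Let $Z=X\times\{\pm1\}$. For a signed measure $\nu$ and a scalar or vector function $\phi$, write $\nu(\phi)=\sum_x\nu(x)\phi(x)$.

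**Local differential privacy:** An $\epsilon$-*randomizer* is a randomized map $R$ from $Z$ to a countable set such that $\Pr[R(z)=o]\le e^\epsilon\Pr[R(z')=o]$ for all $z,z',o$. An algorithm makes a bounded number of calls. In each call it selects a user $i$ and a randomizer $R$, based on everything it has seen so far, and receives $R(z_i)$. It is $\epsilon$-*LDP* if, in every execution, the parameters of the randomizers applied to each user sum to at most $\epsilon$. This is the compositional definition used in [KLNRS11, DF19]. The *transcript* consists of the server's coins and all the replies.

**PAC learning and margin complexity:** A distribution $P$ on $Z$ is *realizable* if some $f\in C$ satisfies $y=f(x)$ on its support. For $h\colon X\to\{\pm1\}$, let $\mathrm{err}_P(h)=\Pr_P[h(x)\ne y]$. An algorithm *PAC learns $C$ with error $\alpha$* if, given i.i.d. samples from any realizable $P$, it outputs $h$ with $\mathrm{err}_P(h)\le\alpha$ with probability at least $2/3$. The hypothesis need not belong to $C$.

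The margin complexity $\mathsf{MC}(C)$ is the least $M$ for which there are an embedding $\Psi$ and vectors $w_f\in\mathcal B^d$ with $f(x)\langle w_f,\Psi(x)\rangle\ge1/M$ for all $f,x$. The *sign-rank* is the least $d$ for which all these products can be made positive.

In Definition 1.1 one may take $d=|X|$. Hence the least $M$ exists by compactness, and $1\le\mathsf{OM}(C)\le|X|$. For the upper bound, embed by the indicator of the heaviest point of $\nu$.

**The factorization norm:** A matrix $A$ has $\gamma_2(A)\le1$ if and only if $A(f,x)=\langle u_f,v_x\rangle$ for some vectors of length at most $1$. The function $\gamma_2$ is a norm. Its dual norm is $\gamma_2^*(\Delta)=\max\{\langle A,\Delta\rangle:\gamma_2(A)\le1\}$. We need the following standard fact.

**Fact 2.1.** For every matrix $\Delta$ there are distributions $p$ on its rows and $q$ on its columns such that, for all vectors $r,s$,
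$$|r^\top\Delta s|\le\gamma_2^*(\Delta)\sqrt{p(r^2)\,q(s^2)}.$$

*Proof.* We may assume $\Delta\neq0$. By semidefinite duality, $\gamma_2^*(\Delta)$ is the minimum of $(\|a\|_1+\|c\|_1)/2$ over nonnegative vectors $a,c$ with
$$\begin{pmatrix}\mathrm{diag}(a)&-\Delta\\-\Delta^\top&\mathrm{diag}(c)\end{pmatrix}\succeq0 .$$
This constraint gives $|r^\top\Delta s|\le\sqrt{a(r^2)c(s^2)}$. Normalize $a$ and $c$, and use $\sqrt{\|a\|_1\|c\|_1}\le(\|a\|_1+\|c\|_1)/2$. ∎

## 3 Lower bounds for interactive algorithms

We first construct a hard prior.

**Lemma 3.1.** Suppose that $\mathsf{OM}(C)\ge40$ and $\alpha\le1/4$, and put $\lambda=20\alpha/\mathsf{OM}(C)$. There are a distribution $P_0$ on $Z$ and a finitely supported prior $\Pi$ over realizable distributions such that:

1. For every $\phi\colon Z\to[-1,1]$, we have $\mathbb E_{P\sim\Pi}\big(P(\phi)-P_0(\phi)\big)^2\le\lambda^2$.
2. For every hypothesis $h$, we have $\Pr_{P\sim\Pi}[\mathrm{err}_P(h)\le\alpha]\le1/4$.

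*Proof.* Let $M=\mathsf{OM}(C)/2$. Fix $x_0\in X$ and split $C$ into two parts according to the value at $x_0$. Embeddings for the two parts can be concatenated at the cost of a factor $\sqrt2$ in the margin. Hence, for some $y_0$, the class $C_0=\{f\in C:f(x_0)=y_0\}$ has $\mathsf{OM}(C_0)>M$. So there is a distribution $\nu$ such that, in every embedding, some $f\in C_0$ has no one-sided separator with margin $1/M$.

Let $\mathcal P$ consist of the distributions
$$P=(1-4\alpha)\,\delta_{(x_0,y_0)}+2\alpha\,(D_{+1}\times\delta_{+1})+2\alpha\,(D_{-1}\times\delta_{-1}),$$
where, for some $f\in C_0$, each $D_b$ is a distribution supported on $f^{-1}(b)$. The set $\mathcal P$ is compact and its members are realizable. Define $P_0$ by the same formula with $D_{+1}=D_{-1}=\nu$.

We claim that for every distribution $\theta$ over functions $\phi\in\{\pm1\}^Z$, some $P\in\mathcal P$ satisfies
$$\mathbb E_{\phi\sim\theta}\big(P(\phi)-P_0(\phi)\big)^2\le\lambda^2.\tag{1}$$
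Define the unit vectors
$$\Phi(z)=\big(\sqrt{\theta(\phi)}\,\phi(z)\big)_\phi,\qquad\Psi(x)=\tfrac12\big(\Phi(x,1),\ \Phi(x,-1),\ \sqrt2\big).$$
The left side of (1) equals $\|(P-P_0)(\Phi)\|^2$. Choose $f\in C_0$ that has no one-sided separator with margin $1/M$ in the embedding $\Psi$.

Fix $b\in\{\pm1\}$ and let $K_b$ be the convex cone generated by $\Psi(f^{-1}(b))$, including the origin. The distance from $\nu(\Psi)$ to $K_b$ is less than $1/M$. Otherwise, let $w$ be the unit vector pointing from the nearest point of $K_b$ to $\nu(\Psi)$. Then $\langle w,\cdot\rangle\le0$ on $K_b$ and $\langle w,\nu(\Psi)\rangle\ge1/M$, so $w$ would be a one-sided separator with margin $1/M$.

There is therefore a nonnegative measure $\pi_b$ on $f^{-1}(b)$, of some total mass $m_b$, with
$$\|(\pi_b-\nu)(\Phi(\cdot,b))\|^2+2(m_b-1)^2<4/M^2 .$$
In particular $m_b>0$. Set $D_b=\pi_b/m_b$. By the triangle inequality and Cauchy–Schwarz,
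$$\|(D_b-\nu)(\Phi(\cdot,b))\|\le\|(\pi_b-\nu)(\Phi(\cdot,b))\|+|m_b-1|\le\sqrt6/M .$$
The corresponding $P\in\mathcal P$ has $\|(P-P_0)(\Phi)\|\le4\sqrt6\,\alpha/M\le\lambda$. This proves (1).

The vectors $\big((P(\phi)-P_0(\phi))^2\big)_{\phi\in\{\pm1\}^Z}$, for $P\in\mathcal P$, form a compact set in a finite-dimensional space. Apply the minimax theorem to the convex hull of this set. By (1), it gives a finitely supported prior $\Pi$ that satisfies item 1 for all $\phi\in\{\pm1\}^Z$. The left side of item 1 is convex in $\phi$, so the bound extends to $[-1,1]^Z$.

Every $h$ has $\mathrm{err}_{P_0}(h)\ge2\alpha$. Apply item 1 to the indicator of $h(x)\ne y$. By Markov's inequality, $\Pr_P[\mathrm{err}_P(h)\le\alpha]\le\lambda^2/\alpha^2\le1/4$. ∎

The next lemma shows that interaction does not help against such a prior.

**Lemma 3.2.** Let $P_0,\Pi,\lambda$ be any triple satisfying item 1 of Lemma 3.1, and let $\epsilon\le1$. For an $\epsilon$-LDP algorithm with $n$ users, let $T_P$ be the law of the transcript on i.i.d. samples from $P$. Then
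$$\mathbb E_{P\sim\Pi}\,\mathrm{TV}(T_{P_0},T_P)\le7\epsilon\lambda\sqrt n .$$

*Proof.* Fix the server's coins and a prefix of the transcript that has positive probability. Suppose that the next call applies an $\epsilon'$-randomizer $R$ to user $i$.

The likelihood of the prefix factors over the users. Let $L(z)$ be the factor belonging to user $i$, scaled to have maximum $1$. Then $e^{-1}\le L\le1$, and $L$ does not depend on $P$. Writing $R_o(z)=\Pr[R(z)=o]$, the next reply has law
$$r_P(o)=P(LR_o)/P(L).$$

Let $r_0=r_{P_0}$ and discard outputs that never occur. Put $\xi_o=R_o/r_0(o)-1$. Both $r_0(o)$ and $r_P(o)$ are averages of $R_o$. Hence $|\xi_o|\le e^{\epsilon'}-1\le2\epsilon'$ and $r_P(o)\ge r_0(o)/e$. Since $P_0(L\xi_o)=0$,
$$r_P(o)-r_0(o)=r_0(o)\,\frac{(P-P_0)(L\xi_o)}{P(L)} .$$
It follows that
$$\mathrm{KL}(r_0\,\|\,r_P)\le\sum_o\frac{(r_P(o)-r_0(o))^2}{r_P(o)}\le e^3\sum_o r_0(o)\big((P-P_0)(L\xi_o)\big)^2 .$$
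By item 1, the average of the right side over $P\sim\Pi$ is at most $4e^3(\epsilon')^2\lambda^2$.

Now apply the chain rule. Its outer expectation is over $T_{P_0}$, which does not depend on $P$, so we may average each term over $P$. In every execution the squares of the privacy parameters sum to at most $n\epsilon^2$. Thus
$$\mathbb E_P\,\mathrm{KL}(T_{P_0}\|T_P)\le4e^3n\epsilon^2\lambda^2 .$$
The inequalities of Pinsker and Jensen finish the proof. ∎

*Proof of the lower bound in Theorem 1.2.* Suppose first that $\mathsf{OM}(C)\ge40$, and draw $P$ from the prior of Lemma 3.1. The hypothesis produced on input $P_0$ is independent of $P$. By item 2, it has error at most $\alpha$ on $P$ with probability at most $1/4$. The hypothesis produced on input $P$ does so with probability at least $2/3$. Lemma 3.2 gives
$$\frac23-\frac14\le7\epsilon\sqrt n\cdot\frac{20\alpha}{\mathsf{OM}(C)},$$
which is the claimed bound.

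If $\mathsf{OM}(C)<40$, it suffices to show $n=\Omega(1/(\alpha\epsilon)^2)$. Since $|C|\ge3$, some $f,g\in C$ agree at a point $x_0$ and disagree at a point $x_1$. Put mass $1-3\alpha$ on $x_0$ and mass $3\alpha$ on $x_1$. Label these points by $f$ to obtain $P$, and by $g$ to obtain $P_0$. No hypothesis has error at most $\alpha$ on both, so $\mathrm{TV}(T_{P_0},T_P)\ge1/3$. Apply Lemma 3.2 with $\Pi=\delta_P$ and $\lambda=6\alpha$. ∎

## 4 Duality and monochromatic expanders

For $b\in\{\pm1\}$, define the compact convex set
$$\mathcal K_b=\{A\in\mathbb R^{C\times X}:\ \gamma_2(A)\le1,\ \ A(f,x)\le0\text{ whenever }f(x)\ne b\}.$$
Let
$$\sigma(C)=\min_{\mu,\nu}\ \max_{A_{+1}\in\mathcal K_{+1},\,A_{-1}\in\mathcal K_{-1}}\ \mu^\top(A_{+1}+A_{-1})\,\nu,$$
where $\mu$ and $\nu$ range over distributions on the rows and on the columns. Definition 1.1 involves a non-convex choice of side for each $f$. Adding the two sides removes this choice, at the cost of a constant factor.

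**Lemma 4.1.** $1/\mathsf{OM}(C)\le\sigma(C)\le2\sqrt2/\mathsf{OM}(C)$.

*Proof.* Fix $\nu$. Take an embedding $\Psi$ and separators $w_f$ with margin $1/\mathsf{OM}(C)$, and let $b_f$ be the value of $f$ on $\{x:\langle w_f,\Psi(x)\rangle>0\}$. Set $A_b(f,x)=\langle w_f,\Psi(x)\rangle$ if $b=b_f$, and $A_b(f,x)=0$ otherwise. Then $A_b\in\mathcal K_b$, and the objective is at least $1/\mathsf{OM}(C)$ for every $\mu$. This proves the first inequality.

For the second, again fix $\nu$. The objective is bilinear in $\mu$ and the pair $(A_{+1},A_{-1})$. By the minimax theorem there are $A_b\in\mathcal K_b$ such that
$$\mathbb E_{x\sim\nu}[A_{+1}(f,x)+A_{-1}(f,x)]\ge\sigma(C)\qquad\text{for every }f\in C.\tag{2}$$
Write $A_b(f,x)=\langle u^b_f,v^b_x\rangle$ with vectors of length at most $1$, and set $\Psi(x)=(v^{+1}_x,v^{-1}_x)/\sqrt2$.

Given $f$, choose a sign $b$ whose term in (2) has mean at least $\sigma(C)/2$. Let $w$ equal $u^b_f$ in the block for $b$ and zero in the other block. Then $\langle w,\Psi(x)\rangle=A_b(f,x)/\sqrt2$. So $w$ is a one-sided separator for $f$ with margin $\sigma(C)/(2\sqrt2)$. ∎

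*Proof of Theorem 1.3.* The definition of $\sigma$ and the proof of Lemma 4.1 apply to any sign matrix, including one with repeated rows. Transposing the matrix does not change $\sigma$. Therefore
$$\mathsf{OM}(C^*)\le\frac{2\sqrt2}{\sigma(C)}\le2\sqrt2\,\mathsf{OM}(C).$$
The bound on $n(C^*,\alpha,\epsilon)$ follows from this inequality, Theorem 1.2 and $|C^*|\le|X|$. (The proof of Theorem 1.2 uses only the displayed inequality.) ∎

We obtain the expanders by dualizing the inner maximum in $\sigma$.

**Lemma 4.2.**
$$\sigma(C)=\min\ \gamma_2^*(\mu\nu^\top-\pi_{+1})+\gamma_2^*(\mu\nu^\top-\pi_{-1}),$$
where the minimum is over distributions $\mu,\nu$ and nonnegative matrices $\pi_b$ supported on the entries equal to $b$.

*Proof.* Fix $\mu,\nu$ and $b$. Let $\pi$ range over nonnegative matrices supported on the entries equal to $-b$. Then
$$\max_{A\in\mathcal K_b}\langle A,\mu\nu^\top\rangle=\max_{\gamma_2(A)\le1}\ \inf_\pi\ \langle A,\mu\nu^\top-\pi\rangle=\inf_\pi\ \gamma_2^*(\mu\nu^\top-\pi).$$
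The exchange is valid because the unit ball of $\gamma_2$ is compact and convex. The last infimum is a distance to a closed cone, so it is attained. Sum over $b$ and minimize over $\mu,\nu$. ∎

*Proof of Theorem 1.5.* Suppose that $W_{+1},W_{-1}$ witness the value $K$ on a $k\times l$ submatrix. Let $\mu,\nu$ be uniform on its rows and columns, and let $\pi_b=W_b/(kl)$. Every $k\times l$ matrix satisfies $\gamma_2^*(\Delta)\le\sqrt{kl}\,\|\Delta\|$, and $\|J\|=\sqrt{kl}$. Hence $\gamma_2^*(\mu\nu^\top-\pi_b)\le1/K$. Lemmas 4.1 and 4.2 give $\mathsf{OM}(C)\ge1/\sigma(C)\ge K/2$.

For the other direction, take $\mu,\nu,\pi_{+1},\pi_{-1}$ attaining the minimum in Lemma 4.2. Let $\Delta_b=\mu\nu^\top-\pi_b$. Apply Fact 2.1 to both matrices and add the resulting distributions. This gives measures $p,q$ of mass $2$ such that, for both $b$ and all $r,s$,
$$|r^\top\Delta_b s|\le\sigma(C)\sqrt{p(r^2)\,q(s^2)}.\tag{3}$$

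Let $H_C=1+\ln|C|$ and $H_X=1+\ln|X|$. The rows with $p(f)\le4\mu(f)$ have total $\mu$-mass at least $1/2$. Sort them by decreasing mass. Since $\sum_{j\le|C|}1/j\le H_C$, for some $k$ the $k$-th of them has mass at least $1/(2kH_C)$. Let $C'$ be the first $k$ of these rows. Then
$$p(f)/\mu(f)^2\le8kH_C\qquad\text{for all }f\in C'.$$
In the same way, choose a set $X'$ of $l$ columns on which $q(x)/\nu(x)^2\le8lH_X$.

On $C'\times X'$, define $W_b(f,x)=\pi_b(f,x)/(\mu(f)\nu(x))$. For unit vectors $r$ on $C'$ and $s$ on $X'$, apply (3) to the coordinatewise quotients $r/\mu$ and $s/\nu$, extended by zero. This gives
$$|r^\top(J-W_b)s|\le8\sigma(C)\sqrt{H_CH_X}\,\sqrt{kl}.$$
Therefore $\mathsf{Ex}(C)\ge1/(8\sigma(C)\sqrt{H_CH_X})$. Lemma 4.1 and $16\sqrt2<23$ complete the proof. ∎

## 5 Interactive learning algorithm for arbitrary classes

**Theorem 5.1.** Let $|C|\ge2$, $\epsilon\le1$ and $n\ge4\ln|C|$. There is an $\epsilon$-LDP algorithm in which each of $n$ users sends one bit, and whose output $h$ satisfies, for every realizable $P$,
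$$\mathbb E\,\mathrm{err}_P(h)\le\frac{22\,\mathsf{OM}(C)}{\epsilon}\sqrt{\frac{\ln|C|}{n}} .$$

By Markov's inequality, $\lceil(220\,\mathsf{OM}(C)/(\alpha\epsilon))^2\ln|C|\rceil$ users give error at most $\alpha$ with probability at least $9/10$. This is the upper bound in Theorem 1.2.

*Proof.* Set
$$\gamma=\frac1{2\sqrt2\,\mathsf{OM}(C)},\qquad\kappa=\frac{\sqrt{\pi/2}}{\tanh(\epsilon/2)}\le\frac3\epsilon,\qquad\eta=\frac1\kappa\sqrt{\frac{\ln|C|}{n}} .$$
The server starts with weights $\omega_1(g)=1$ for all $g\in C$. For $t=1,\dots,n$, the following steps are performed.

1. Let $\mu_t$ be the distribution on $C$ proportional to $\omega_t$. Since $\mathsf{OM}(C^*)\le1/\gamma$, Definition 1.1 for $C^*$ and $\mu_t$ provides vectors $u_g$ $(g\in C)$ and $v_x$ $(x\in X)$ in a unit ball, and labels $h_t(x)$, such that for all $g$ and $x$,
$$\langle u_g,v_x\rangle>0\ \Longrightarrow\ g(x)=h_t(x),\qquad\qquad\mathbb E_{g\sim\mu_t}\langle u_g,v_x\rangle\ge\gamma.\tag{4}$$
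2. The server draws a standard Gaussian vector $\zeta$. User $t$, holding $(x,y)$, sets $v=v_x$ if $y\ne h_t(x)$ and $v=0$ otherwise. The user replies with a random sign $s$ of mean $\tanh(\epsilon/2)\,\|v\|\,\mathrm{sign}\langle\zeta,v\rangle$.
3. The server sets $\ell_t(g)=\kappa s\langle u_g,\zeta\rangle$ and $\omega_{t+1}(g)=\omega_t(g)e^{-\eta\ell_t(g)}$.

The output is $h_t$ for a uniformly random $t\in\{1,\dots,n\}$.

For every $\zeta$ and every example, each reply has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$. The ratio of these two numbers is $e^\epsilon$, so the algorithm is $\epsilon$-LDP.

By rotational invariance, $\mathbb E[\zeta\,\mathrm{sign}\langle\zeta,v\rangle]=\sqrt{2/\pi}\,v/\|v\|$ for $v\ne0$. So, given the past and the user's example, $\ell_t(g)$ has mean $\langle u_g,v\rangle$.

Let $f$ be the target, and let $\mathbb E_t$ denote expectation given the first $t-1$ steps. If $f(x)\ne h_t(x)$, then $\langle u_f,v_x\rangle\le0$ by the first part of (4). Together with the second part of (4), this gives
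$$\mathbb E_t\,\ell_t(f)\le0,\qquad\qquad\mathbb E_t\,\mathbb E_{g\sim\mu_t}\ell_t(g)\ge\gamma\,\mathrm{err}_P(h_t).\tag{5}$$

For each $g$ we have $|\ell_t(g)|\le\kappa|G|$ for a standard normal variable $G$. Moreover, $\eta\kappa\le1/2$ and
$$\mathbb E[G^2e^{|G|/2}]\le2\,\mathbb E[G^2e^{G/2}]=\tfrac52e^{1/8}<3 .$$
Let $S_t=\sum_g\omega_t(g)$. From $e^{-a}\le1-a+a^2e^{|a|}/2$ and (5), we obtain
$$\mathbb E_t\ln\frac{S_{t+1}}{S_t}\le\mathbb E_t\,\mathbb E_{g\sim\mu_t}\big[e^{-\eta\ell_t(g)}-1\big]\le-\eta\gamma\,\mathrm{err}_P(h_t)+\tfrac32\eta^2\kappa^2 .$$
On the other hand, $S_1=|C|$, and (5) gives $\mathbb E\ln S_{n+1}\ge\mathbb E\ln\omega_{n+1}(f)\ge0$. Summing over $t$,
$$\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{err}_P(h_t)\le\frac{\ln|C|+\frac32n\eta^2\kappa^2}{n\eta\gamma}=\frac{5\kappa}{2\gamma}\sqrt{\frac{\ln|C|}n}.$$
Finally, $5\kappa/(2\gamma)\le15\sqrt2\,\mathsf{OM}(C)/\epsilon\le22\,\mathsf{OM}(C)/\epsilon$. ∎

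The server does not need to know $\mathsf{OM}(C)$. The step size does not depend on it, and the vectors in Step 1 can be obtained from the transposed form of (2), which is a semidefinite program of size polynomial in $|C|$ and $|X|$.

### 5.1 Applications

We first compare one-sided margin complexity with three standard measures of a sign matrix. See [HHPTZ22] for the relations among such measures.

**Proposition 5.2.**

1. $\mathsf{OM}(C)\le2\,\mathsf{MC}(C)$.
2. If $C$ has sign-rank $k$, then $\mathsf{OM}(C)\le2k$.
3. If every product distribution on $C\times X$ gives mass at least $\rho$ to some monochromatic rectangle, then $\mathsf{OM}(C)\le2\sqrt2/\rho$.

*Proof.* For item 1, let $\gamma=1/\mathsf{MC}(C)$, and let $t(x)=\langle w_f,\Psi(x)\rangle$ satisfy $f(x)t(x)\ge\gamma$. Choose a sign $b$ with $b\,\nu(t)\ge0$. The embedding $(\Psi,1)/\sqrt2$ and the vector $(bw_f,\gamma)/\sqrt2$ give the function $(bt+\gamma)/2$. It is nonpositive where $f=-b$, and its mean is at least $\gamma/2$.

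For item 2 we use Forster's theorem [For02]: if $V\subset\mathbb R^k$ is finite, $|V|\ge k$, and every $k$ vectors of $V$ are linearly independent, then some invertible linear map followed by normalization to unit length makes the average of $vv^\top$ equal to $I/k$.

The best margin is continuous in $\nu$, so we may assume that $\nu$ is rational and has full support. Take a $k$-dimensional sign representation of $C$. Make a number of copies of the vector of $x$ proportional to $\nu(x)$, with at least $k$ copies in total, and perturb the copies into general position without changing any sign. Apply Forster's theorem, and apply the inverse transpose to the vectors of the functions. Each $f$ is then represented by a unit vector $u$ such that $t=\langle u,v\rangle$ lies in $[-1,1]$ and has mean square $1/k$ over the copies.

Let $\Psi(x)$ be the average of $(v,v\otimes v)/\sqrt2$ over the copies of $x$. Choose $b$ so that $bt$ has nonnegative mean, and let $w=(bu,u\otimes u)/\sqrt2$. Then $\langle w,\Psi(x)\rangle$ is the average of $(bt+t^2)/2$ over the copies of $x$. This is nonpositive when $f(x)=-b$, and its mean under $\nu$ is at least $1/(2k)$.

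For item 3, the indicator of a rectangle of color $b$ lies in $\mathcal K_b$. Hence $\sigma(C)\ge\rho$, and Lemma 4.1 applies. ∎

**Corollary 5.3.**

1. Over $\{0,1\}^d$, halfspaces can be learned with $O(d^4/(\alpha\epsilon)^2)$ users, and decision lists with $O(d^3\log d/(\alpha\epsilon)^2)$ users.
2. For the lines of a projective plane of order $p$, the sample complexity is $\Omega(p/(\alpha\epsilon)^2)$ and $O(p\log p/(\alpha\epsilon)^2)$.
3. For every class with $|C|\ge3$, we have $n(C,\alpha,\epsilon)=O(\mathsf{OM}(C)^4\log|X|/(\alpha\epsilon)^2)$.

*Proof.* Both classes in item 1 have sign-rank at most $d+1$. Their sizes are $2^{O(d^2)}$ and $2^{O(d\log d)}$, respectively.

For item 2, let $N=p^2+p+1$ and let $B$ be the incidence matrix. It has singular value $p+1$ on the constant vectors, and all its other singular values equal $\sqrt p$. The matrices $W_{+1}=NB/(p+1)$ and $W_{-1}=N(J-B)/p^2$ show that $\mathsf{Ex}(C)\ge\sqrt p$. The embedding $x\mapsto(e_x,1)/\sqrt2$ shows that $\mathsf{MC}(C)=O(\sqrt p)$.

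For item 3, a class of VC dimension $k$ contains a Hadamard submatrix $H$ of order at least $k/2$. Taking $W_b=J+bH$ gives $\mathsf{Ex}(C)\ge\sqrt{k/2}$. Hence $k\le8\,\mathsf{OM}(C)^2$, and Sauer's lemma gives $\log|C|=O(\mathsf{OM}(C)^2\log|X|)$. ∎

Item 2 is a nearly tight LDP form of Feldman's lower bound for lines [Fel17]. We next show that the logarithmic factors in our main theorems are needed.

**Proposition 5.4.** Let $X=\{0,1\}^m$. For each string $u$ of length at most $m$, let $f_u(x)=1$ if and only if $u$ is a prefix of $x$, and let $C$ be the class of these functions. Then $\mathsf{OM}(C)$ and $\mathsf{OM}(C^*)$ are at most $6$, and
$$n(C,\tfrac14,1)=O(\log m\,\log\log m),\qquad\qquad n(C^*,\tfrac14,1)=\Omega(m).$$

*Proof.* Each $f_u$ indicates an interval in lexicographic order. The matrix therefore has sign-rank at most $3$, which gives the first claim. The rest of the proof uses packing and hashing, as in [BBKN14].

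For the dual class, let $x$ be the target. Use the uniform distribution on the $2m$ strings $x_{<j}0$ and $x_{<j}1$, for $j=1,\dots,m$. Fix a hypothesis and draw $x$ uniformly. Given $x_{<j}$, the number of mistakes at depth $j$ lies in $[0,2]$ and has mean $1$. By Azuma's inequality, the hypothesis has error at most $1/4$ with probability at most $e^{-m/8}$. The output probabilities of a $1$-LDP algorithm on any two datasets of size $n$ differ by a factor of at most $e^n$. Comparing with one fixed dataset gives $2/3\le e^{n-m/8}$.

Now let the target be $f_u\in C$, and let $p=\Pr[y=1]$. Estimate $p$ to within $0.05$, and output the constant $-1$ if the estimate is at most $0.2$. Otherwise $p\ge0.15$. Define
$$c_j=\sum_{v\in\{0,1\}^j}\Pr[y=1,\ x_{\le j}=v]^2 .$$
Then $c_j=p^2$ for all $j\le|u|$.

To estimate $c_j$, draw a random function $s\colon\{0,1\}^j\to\{\pm1\}$. Ask two users for bounded unbiased private estimates of $\mathbf 1[y=1]\,s(x_{\le j})$. The product of their replies has mean $c_j$. Thus $O(\log\log m)$ independent repetitions estimate $c_j$ to within $0.0005$, except with probability $o(1/\log m)$.

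Accept $j$ if the estimate of $c_0-c_j$ is at most $0.001$. Binary search finds an accepted $j$ such that either $j=m$ or $j+1$ is rejected. If all estimates are accurate, then $j\ge|u|$ and $c_j\ge p^2-0.002$. Some prefix $v$ of length $j$ therefore has $\Pr[y=1,\,x_{\le j}=v]\ge c_j/p\ge p-0.014$. This prefix extends $u$.

Finally, hash the prefixes of length $j$ at random into $1000$ buckets. A constant number of users identify the bucket with the most positive mass, which is the bucket of $v$. Predict $1$ exactly on that bucket. The false negatives have mass at most $0.014$. The false positives have expected mass at most $0.001$, so their mass is at most $0.1$ with probability at least $0.99$. ∎

## 6 Implications for statistical queries and communication constraints

An SQ algorithm submits functions $\phi\colon Z\to[-1,1]$. For each one it receives an arbitrary value within a tolerance $\tau$ of $P(\phi)$. Let $\mathsf{SQ}(C)$ be the least integer $m\ge1$ such that a randomized algorithm PAC learns $C$ with error $1/4$ using $m$ adaptive queries of tolerance $1/m$.

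In the *$\ell$-bit model* [BD98, SVW16], there is no privacy requirement, but the server may receive at most $\ell$ bits from each user. We use two known simulations.

**Theorem 6.1** ([KLNRS11])**.** A $1$-LDP algorithm that makes $t$ calls on i.i.d. data can be simulated, to within total variation distance $\delta$, by an SQ algorithm that makes an expected $O(t)$ queries of tolerance $\Theta(\delta/t)$.

**Theorem 6.2** ([SVW16])**.** An $\ell$-bit algorithm with $n$ users holding i.i.d. data can be simulated, to within total variation distance $\delta$, by an SQ algorithm that makes $2n\ell$ queries of tolerance $\delta/(2^{\ell+1}n)$.

The prior of Section 3 gives an SQ lower bound directly.

**Lemma 6.3.** Let $\mathsf{OM}(C)\ge40$ and $\alpha\le1/4$. Suppose that an algorithm making $q$ queries of tolerance $\tau$ achieves error at most $\alpha$ with probability at least $1/2$ on every realizable input. Then $q\ge\tau^2\,\mathsf{OM}(C)^2/(1600\alpha^2)$.

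*Proof.* Take $P_0,\Pi,\lambda$ from Lemma 3.1. On input $P$, let the oracle answer $P_0(\phi)$ whenever this answer is valid, and $P(\phi)$ otherwise.

Fix the algorithm's coins and consider the execution in which every answer is $P_0(\phi)$. Its queries and its output do not depend on $P$. By item 1 and a union bound, the execution on $P\sim\Pi$ differs from it with probability at most $q\lambda^2/\tau^2$. By item 2, we get $1/2\le q\lambda^2/\tau^2+1/4$. ∎

**Corollary 6.4.** For every class with $|C|\ge3$,
$$\Omega\big(\mathsf{OM}(C)^{2/3}\big)\le\mathsf{SQ}(C)\le O\big(\mathsf{OM}(C)^2\log|C|\big),\qquad\mathsf{SQ}(C^*)=O\big(\mathsf{SQ}(C)^3\log|X|\big).$$
In the $\ell$-bit model, learning with error $1/4$ requires $\Omega\big((\mathsf{OM}(C)^2/(\ell4^\ell))^{1/3}\big)$ users, and $O(\mathsf{OM}(C)^2\log|C|)$ users suffice already for $\ell=1$.

*Proof.* The lower bounds are trivial when $\mathsf{OM}(C)<40$. Otherwise they follow from Lemma 6.3, combined in the $\ell$-bit case with Theorem 6.2 for $\delta=1/6$.

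For the upper bounds, run the algorithm of Theorem 5.1 with $\epsilon=1$ and success probability $9/10$. It uses one bit per user. For the SQ bound, apply Theorem 6.1 with $\delta=1/10$, and stop the simulation after ten times its expected number of queries. The bound for $C^*$ then follows from Theorem 1.3. ∎

## 7 Discussion

Together with [DF19], our results give a geometric account of what interaction provides. When the label-dependent queries are fixed in advance, a class closed under negation needs one embedding that separates the two labels of every function. With interaction, it is necessary and sufficient to separate one label from the mean of a reference distribution, in an embedding that may depend on that distribution.

The characterization concerns samples and queries only. Our algorithm keeps a weight for every function in $C$ and uses one round per user, so it is not computationally efficient for exponentially large classes. Proposition 5.4 also shows that removing the $\log|C|$ gap would require a second parameter, one that is not symmetric in rows and columns.

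It remains to evaluate $\mathsf{OM}$ for classes whose distribution-independent SQ complexity is unknown, such as DNF formulas and intersections of two halfspaces. We do not resolve these cases. By Theorem 1.5 and Corollary 6.4, a superpolynomial lower bound for either class holds exactly when its two-color expansion is superpolynomial.
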